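\documentclass{article}
\usepackage{times}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Om}{\Omega_L}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\TC}{TC}

\title{Short Proofs for the Capacity and Compression\\ of Logical Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random set $F$ of base facts carries more information than the set $R$ of its consequences.
For transitive closure on $m$ constants, with each fact present with probability $c/m$, Tiwari
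et al.\ proved a \emph{semantic compression transition}: the difference $H(F\mid R)$ is
$O(\log m)$ bits for $c<1$ and a positive fraction of $H(F)$ for $c>1$. We give a short proof that
uses no giant-component theorem and no rewiring of edges. Above the threshold we describe $R$ by
one rectangle $A\times B$ and a sparse list of corrections. This at least doubles the known
lower bound on the redundancy, and a separate argument shows that the new constant is exact:
$H(F\mid R)/H(F)\to(1-q^2)^2$, where $q$ is the extinction probability of a Poisson$(c)$ branching
process. We also prove the two capacity theorems of the same paper from first principles. The
$\tfrac14m^2(1+o(1))$ bits of transitive closure, taken there from the Kleitman--Rothschild
enumeration, follow from a recursion that deletes one vertex at a time.
\end{abstract}

\section{Introduction}

A rule learner selects clauses from a template $L$, but its predictions depend only on what the
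selected clauses entail. Given background clauses $\mathrm{BK}$, the \emph{meaning}, or
\emph{content}, of a hypothesis $S\subseteq L$ is the least Herbrand model $\mu(S)$ of
$\mathrm{BK}\cup S$. Tiwari, Gray, Lenchner, Rubin, Feamster and Szpankowski \cite{source} study
\[
\Om=\{\mu(S):S\subseteq L\},\qquad C(L)=\log_2|\Om|,\qquad H\bigl(S\mid\mu(S)\bigr).
\]
These are the class of contents, its \emph{semantic capacity}, and, for random $S$, the
\emph{semantic compression gain}. The capacity is the worst-case cost of naming a meaning. The
gain is the average saving from naming the meaning in place of the program.

Their paper has two headline results. One is the capacity of two recursive families
\cite[Theorems 1 and 2]{source}, which supplies the learning rates. The other is the compression
transition \cite[Theorem 4]{source}, which has the longest proof and which we treat as the main
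theorem. We reprove both in full, in each case by writing down a code. We neither use nor reprove
the remaining numbered theorems, which \cite{source} derives from Karp's threshold and from
standard online learning.

\paragraph{What is borrowed and what is new.}
\emph{(i)} Above the threshold, the proof in \cite{source} starts from the Karp--\L uczak theorem
on the giant strong component. It shows that boundary edges of this component can be moved,
groups programs into classes under such moves, estimates the number of boundary edges, and
converts that number into entropy. We need none of these steps. We bound $H(R)$ by estimating the
probability that a single pair needs correcting (Theorem~\ref{thm:main}). The only result quoted,
beyond basic facts on entropy and martingales, is Harris's inequality.
\emph{(ii)} The constant obtained in this way is the true limit (Proposition~\ref{prop:sharp}),
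which \cite{source} does not determine.
\emph{(iii)} Below the threshold we keep the idea of \cite{source} that most edges can be read off
$R$, and replace three configuration counts by one path bound. For bounded bandwidth we keep their
blocking window and dispense with the Markov chain.
\emph{(iv)} The quadratic upper bound on capacity is a citation in \cite{source}. We prove it with
one greedy lemma (Lemma~\ref{lem:vertex}).
\emph{(v)} The bandwidth count is a textbook computation. Our only saving there is that the
roots of the $d$-bonacci polynomial need not be located by an outside theorem.

\paragraph{Related work.}
Three lines of work bear on the proofs.
{\bf 1.} \textit{Semantic information.} The models, the terminology and the theorems to be
reproved are those of \cite{source}. We know of no other proof of the compression transition.
{\bf 2.} \textit{Enumeration of partial orders.} The exponent $m^2/4$ is due to Kleitman and
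Rothschild \cite{KR70,KR75}; see \cite{EKR} for triangle-free graphs. From their method we take the
passage to cover graphs, the use of about $\sqrt n$ neighbours of one vertex, and the split
according to whether these are adjacent to half of the graph. As we recall that method, one side
of the split deletes all the chosen neighbours together, so the recursion mixes steps of different
sizes. We choose the neighbours greedily, like a fingerprint in the graph container method of
Kleitman--Winston and Sapozhenko (see \cite{Samotij}). One deletion then suffices on either side,
and the bound telescopes. Munro and Nicholson \cite{MN} reach the same exponent by extracting
bicliques with the K\H{o}v\'ari--S\'os--Tur\'an theorem. Li \cite{Li} uses hypergraph containers on
the way to a far more precise expansion.
{\bf 3.} \textit{Random graphs.} Karp \cite{Karp} and \L uczak \cite{Luczak} established the phase
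transition of random digraphs. The comparison with a branching process is Karp's, as is the
principle that a vertex with many descendants reaches a vertex with many ancestors; see \cite{ABS}
for the resulting bow-tie structure on expanders. We obtain that principle from the classical
two-round exposure known as sprinkling \cite{AKS}. Our contribution is to turn it into a code
for $R$.

\section{Preliminaries: closures, covers and entropy}\label{sec:prelim}

Logarithms are binary, and $h(r)=r\log(1/r)+O(r)$ is the binary entropy function.

\emph{The two families.} The bandwidth-$d$ template $L_{n,d}$ has atoms $r_0,\dots,r_n$, the
background fact $r_0$, and a switchable rule $r_j\leftarrow r_i$ whenever $1\le j-i\le d$. The
content of $S$ consists of the atoms reachable from $r_0$ through rules of $S$. In the
transitive-closure template the background is the rule
$\mathrm{tc}(X,Z)\leftarrow\mathrm{tc}(X,Y),\mathrm{tc}(Y,Z)$. The switchable facts
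$\mathrm{tc}(i,j)$ range over $i<j$ in $[m]$ (the \emph{ordered} template) or over $i\ne j$ (the
\emph{unordered} one). A hypothesis is thus a loopless digraph $F$, and its content $R=\TC(F)$ is
the set of pairs joined by a directed walk with at least one edge. In particular,
\begin{equation}\label{eq:between}
F\subseteq F'\subseteq R\quad\Longrightarrow\quad\TC(F')=R .
\end{equation}

\begin{definition}[Covers]
The set of \emph{covers} of $R$ is $R^\circ=R\setminus(R\circ R)$.
\end{definition}

The composition $R\circ R$ consists of the pairs joined in $F$ by a walk with at least two edges.
Hence $R^\circ\subseteq F$ for every program $F$ with content $R$.

\begin{example}[A path into a cycle]
For $F=\{(1,2),(2,3),(3,4),(4,3)\}$ the only cover is $(1,2)$. The edge $(2,3)$ is not a cover,
because of the walk $2\to3\to4\to3$. Exchanging it for $(2,4)$ preserves the content.
\end{example}

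\emph{Probabilistic tools.} The random digraph $\D(m,p)$ contains each of the $U=m(m-1)$
off-diagonal pairs independently with probability $p$, so its entropy is $Uh(p)$. For an arbitrary
random set $K$ of such pairs, subadditivity of entropy gives
\begin{equation}\label{eq:sparse}
\Pr[e\in K]\le r\le\tfrac12\ \text{ for all }e\quad\Longrightarrow\quad H(K)\le U\,h(r).
\end{equation}
Now let $E_1,E_2$ be increasing events for a random subset of a finite set whose elements are
chosen independently. \emph{Harris's inequality} \cite{Harris} states that
$\Pr[E_1\cap E_2]\ge\Pr[E_1]\Pr[E_2]$; it holds equally for decreasing events. The \emph{BK
inequality} \cite{BK} states that the random set contains two disjoint subsets, one in $E_1$ and
one in $E_2$, with probability at most $\Pr[E_1]\Pr[E_2]$. We use the latter only for
Proposition~\ref{prop:sharp}, which goes beyond \cite{source}.

\section{Combinatorial Model: Capacity by direct encoding}\label{sec:count}

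A content of $L_{n,d}$ is described by the gaps between its atoms. Counting these descriptions
gives \cite[Theorem 1]{source}; the proof is in Appendix~\ref{app:count}.

\begin{theorem}[Bandwidth count]\label{thm:count}
The number $a_n$ of contents of $L_{n,d}$ satisfies $\sum_{n\ge0}a_nt^n=1/(1-2t+t^{d+1})$.
Equivalently, $a_n=2^n$ for $n\le d$ and $a_n=2a_{n-1}-a_{n-d-1}$ for $n>d$. For fixed $d\ge2$,
\[
a_n=A_d\,\rho_d^{\,n}\bigl(1+O(\gamma_d^{\,n})\bigr),\qquad
A_d^{-1}=(1-\rho_d^{-1})\sum_{j=1}^dj\rho_d^{-j},
\]
where $\gamma_d<1$ and $\rho_d$ is the unique root in $(1,2)$ of $\rho^d=\rho^{d-1}+\dots+1$. For
$d=2$ we have $\rho_2=\varphi=(1+\sqrt5)/2$, $A_2=\varphi^3/\sqrt5$ and $a_n=\mathrm{Fib}_{n+3}-1$.
\end{theorem}

\textbf{Transitive closure.} The covers of a partial order determine it and form a triangle-free
graph. To encode such a graph in about $m^2/4$ bits, it is enough to find one vertex that costs
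about $n/2$ bits whenever $n$ vertices remain. Write $\Gamma_G(J)$ for the set of vertices of $G$
with a neighbour in $J$.

\begin{lemma}[A cheap vertex]\label{lem:vertex}
Every triangle-free graph $G$ on $n\ge1$ vertices has a vertex $w$ and a set $J$ of at most
$\sqrt n$ other vertices with the following property. Either $\Gamma_{G-w}(J)$ or its complement
in $G-w$ has size at most $n/2$ and contains all but at most $\sqrt n$ neighbours of $w$.
\end{lemma}

Iterating the lemma gives \cite[Theorem 2]{source} with an explicit error term. Both proofs are in
Appendix~\ref{app:nonlinear}.

\begin{theorem}[Quadratic capacity]\label{thm:nonlinear}
The contents of the ordered template are the strict partial orders contained in
$\{(i,j):i<j\}$. The contents of the unordered template correspond bijectively to the preorders on
$[m]$. In both cases
\[
\lfloor m^2/4\rfloor\ \le\ C(L)\ \le\ m^2/4+O(m^{3/2}\log m),
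\qquad\text{so}\qquad C(L)/m^2\to\tfrac14 .
\]
\end{theorem}

\section{Probabilistic Model: The compression transition and its exact rate}\label{sec:phase}

We now draw the hypothesis at random. Fix $c>0$, let $q$ be the least solution in $[0,1]$ of
$q=e^{-c(1-q)}$, and put $\zeta=1-q$. Then $\zeta>0$ exactly when $c>1$. The next statement
contains \cite[Theorem 4]{source}, whose bound in part (ii) is $1-2\zeta^2(1-\zeta)$.

\begin{theorem}[Compression transition]\label{thm:main}
Let $F\sim\D(m,c/m)$ and $R=\TC(F)$. Then $H(F)=(1+o(1))\,cm\log m$, and the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $c<1$, then $H(F\mid R)=O(\log m)$, and hence $H(R)/H(F)=1-O(1/m)$.
\item If $c>1$, then
\[
\limsup_{m\to\infty}\frac{H(R)}{H(F)}\ \le\ 1-(1-q^2)^2\ \le\ 1-4\zeta^2(1-\zeta)\ <\ 1 .
\]
\item If $S$ contains each rule of $L_{n,d}$ independently with probability $\theta\in(0,1)$, then
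$H(\mu(S))\le d^2(1-\theta)^{-d^2}$ for all $n$, whereas $H(S)=\Theta(n)$. Hence
$H(\mu(S))/H(S)\to0$.
\end{enumerate}
\end{theorem}

\paragraph{Why one rectangle is enough.} Let $A$ be the set of vertices with many descendants and
$B$ the set with many ancestors. Naming both sets costs $2m=o(H(F))$ bits. Almost all of
$A\times B$ lies in $R$, so the edges of $F$ inside this rectangle need not be sent. Given an edge
$x\to y$, the vertex $x$ has many descendants if either of two branching processes survives, one
started at $x$ and one at $y$. This has probability about $1-q^2$. The same holds for the ancestors
of $y$, which explains the saving $(1-q^2)^2$. Appendix~\ref{app:main} gives the proof.

No code does better, because almost every edge that this one sends is a cover
(Appendix~\ref{app:sharp}).

\begin{proposition}[Exact redundancy]\label{prop:sharp}
For every $c>0$, including $c=1$,
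\[
\lim_{m\to\infty}\frac{H(F\mid R)}{H(F)}=(1-q^2)^2=\zeta^2(2-\zeta)^2 .
\]
\end{proposition}

\begin{remark}[Finite $m$]
At $c=1.5,\,2,\,3$ the limit is $0.68,\,0.92,\,0.99$. The values $0.57,\,0.85,\,0.97$ reported in
\cite{source} come from simulation at $m=1000$ and are not limits. As a heuristic check, naming $A$
and $B$ should cost about $2m\,h(q)$ bits. Subtracting $2m\,h(q)/H(F)$ from the limit at $m=1000$
gives $0.56,\,0.85,\,0.97$. We prove nothing about this second-order term.
\end{remark}

\section{Concluding remarks}

The two sides of the transition follow from the same inequality \eqref{eq:sparse}. Below the
threshold, $F$ is the set of covers of $R$ together with a few extra edges. Above it, $R$ is
generated by a rectangle with a sparse set of corrections. In each case it is enough to examine
one pair of constants. Two questions remain: the term of order $m$ in $H(R)$ for $c>1$, and the
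order of $H(F\mid R)$ at $c=1$, where Proposition~\ref{prop:sharp} gives only $o(m\log m)$.

\begin{thebibliography}{99}\small
\bibitem{AKS} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Largest random component of a $k$-cube.
\emph{Combinatorica} 2:1--7, 1982.
\bibitem{ABS} Y.~Alimohammadi, C.~Borgs and A.~Saberi. Locality of random digraphs on expanders.
arXiv:2103.09952, 2021.
\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and
reliability. \emph{J.\ Appl.\ Probab.} 22:556--569, 1985.
\bibitem{EKR} P.~Erd\H{o}s, D.~J.~Kleitman and B.~L.~Rothschild. Asymptotic enumeration of
$K_n$-free graphs. In \emph{Colloquio Internazionale sulle Teorie Combinatorie (Rome, 1973)},
vol.~II, 19--27, 1976.
\bibitem{Harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation
process. \emph{Proc.\ Cambridge Philos.\ Soc.} 56:13--20, 1960.
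\bibitem{Karp} R.~M.~Karp. The transitive closure of a random digraph. \emph{Random Structures
Algorithms} 1:73--93, 1990.
\bibitem{KR70} D.~J.~Kleitman and B.~L.~Rothschild. The number of finite topologies.
\emph{Proc.\ Amer.\ Math.\ Soc.} 25:276--282, 1970.
\bibitem{KR75} D.~J.~Kleitman and B.~L.~Rothschild. Asymptotic enumeration of partial orders on a
finite set. \emph{Trans.\ Amer.\ Math.\ Soc.} 205:205--220, 1975.
\bibitem{Li} Lim Li. An asymptotic expansion for the number of labelled partial orders.
arXiv:2612.32254, 2026.
\bibitem{Luczak} T.~\L uczak. The phase transition in the evolution of random digraphs.
\emph{J.\ Graph Theory} 14:217--223, 1990.
\bibitem{MN} J.~I.~Munro and P.~K.~Nicholson. Succinct posets. arXiv:1204.1957, 2012.
\bibitem{Samotij} W.~Samotij. Counting independent sets in graphs. arXiv:1412.0940, 2014.
\bibitem{source} A.~Tiwari, A.~G.~Gray, J.~Lenchner, S.~Rubin, N.~Feamster and W.~Szpankowski.
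Optimal learning of logical semantics from data. arXiv:2611.41815, 2026.
\end{thebibliography}

\appendix

\section{Full proofs}

Sections~\ref{app:count}, \ref{app:nonlinear} and \ref{app:main} can be read independently.

\subsection{The bandwidth count (Theorem~\ref{thm:count})}\label{app:count}

\begin{proof}
The contents are the index sets $0=x_0<\dots<x_\ell\le n$ with all gaps at most $d$. Indeed, no rule
crosses a longer gap, and any such set is derived by the rules joining its consecutive elements.
A content is therefore a sequence of gaps in $\{1,\dots,d\}$ followed by a remainder
$n-x_\ell\ge0$. With $g(t)=t+\dots+t^d$,
\[
\sum_{n\ge0}a_nt^n=\frac1{(1-g(t))(1-t)}=\frac1{1-2t+t^{d+1}},
\]
which gives the recurrence and the initial values.

For $d\ge2$ we have $g(\frac12)<1<g(1)$, so the unique positive solution $\tau=1/\rho_d$ of
$g(\tau)=1$ lies in $(\frac12,1)$. If $|t|\le\tau$ and $t\ne\tau$, then
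$\operatorname{Re}t<\tau$ and $\operatorname{Re}t^j\le\tau^j$, so $\operatorname{Re}g(t)<1$. Thus
$\tau$ is the only pole in $|t|\le\tau$, and it is simple because $g'(\tau)>0$. Partial fractions
give the asymptotics, with $A_d^{-1}=(1-\tau)\tau g'(\tau)$. For $d=2$ this equals
$\varphi^{-2}\varphi^{-1}\sqrt5$. Finally, $\mathrm{Fib}_{n+3}-1$ starts with $1,2,4$ and obeys the
recurrence for $d=2$.
\end{proof}

\subsection{Quadratic capacity (Lemma~\ref{lem:vertex} and Theorem~\ref{thm:nonlinear})}
\label{app:nonlinear}

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
Take any vertex $v$. If its degree is at most $\sqrt n$, then $w=v$ and $J=\emptyset$ work.
Otherwise start from $J=\emptyset$ and, as long as some neighbour of $v$ has more than $\sqrt n$
neighbours outside $Q=\Gamma_G(J)$, add it to $J$. Each addition enlarges $Q$ by more than
$\sqrt n$. So at the end $|J|\le\sqrt n$, and $v$ has a neighbour $u\notin J$.

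No neighbour of $v$ lies in $Q$, since $G$ has no triangle. At most $\sqrt n$ neighbours of $u$ lie
outside $Q$, since the process has stopped. Take $w=v$ and the complement of $Q$ if $|Q|\ge n/2$,
and take $w=u$ and $Q$ itself otherwise. In both cases $w\notin J$, so
$\Gamma_{G-w}(J)=Q\setminus\{w\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
\emph{Triangle-free graphs.} Let $f(n)$ count the triangle-free graphs on $n$ labelled vertices.
By the lemma, such a graph is specified by $w$, the graph $G-w$, the set $J$, one bit selecting a
set of size at most $n/2$, the neighbours of $w$ in that set, and at most $\sqrt n$ further
neighbours. An $(n-1)$-set has at most $n^{\sqrt n}$ subsets of size at most $\sqrt n$, so
\[
f(n)\le2\,n^{2\sqrt n+1}\,2^{n/2}f(n-1),\qquad\text{whence}\qquad
\log f(m)\le m^2/4+O(m^{3/2}\log m).
\]

\emph{Ordered template.} Closures are transitive, and a transitive relation is its own closure.
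So the contents are the transitive subsets of $\{(i,j):i<j\}$; let $T(m)$ be their number. Each
such $R$ equals $\TC(R^\circ)$, because a longest chain between two comparable points consists of
covers. The covers form no triangle, because three pairwise comparable points form a chain whose
outer pair lies in $R\circ R$. Since directions are fixed by $i<j$, we get $T(m)\le f(m)$.
Conversely, every subset of $\{(i,j):i\le m/2<j\}$ is transitive, so
$T(m)\ge2^{\lfloor m^2/4\rfloor}$.

\emph{Unordered template.} Let $\Delta$ be the diagonal. The map $R\mapsto R\cup\Delta$ from
contents to preorders has inverse $P\mapsto\TC(P\setminus\Delta)$, by \eqref{eq:between} and by
$P\setminus\Delta\subseteq\TC(P\setminus\Delta)\subseteq P$. Number the equivalence classes of a
preorder along a linear extension. The preorder is determined by the class number of each point
and by the strict order on these numbers, which is a content of the ordered template. Every
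ordered content is also an unordered one, so $T(m)\le|\Om|\le m^mT(m)$.
\end{proof}

\subsection{The compression transition (Theorem~\ref{thm:main})}\label{app:main}

\emph{Overview.} In parts (i) and (ii) we define a set $K$ of corrections, bound $\Pr[e\in K]$ for
one pair $e=(x,y)$ with $x\ne y$, and apply \eqref{eq:sparse}. Throughout, $m$ is large and
$p=c/m$, so $H(F)=Uh(p)=(1+o(1))\,cm\log m$. Also $H(F)=H(R)+H(F\mid R)$, as $R$ is a function
of $F$.

\begin{proof}[Proof of (i)]
Put $K=F\setminus R^\circ$. Then $F=R^\circ\cup K$, so $H(F\mid R)\le H(K)$. Let $W_e$ be the
event that $F\setminus\{e\}$ contains a nonempty walk with both ends in $\{x,y\}$. If $e\in K$,
some walk from $x$ to $y$ has at least two steps. They are not all equal to $e$, since $e$ cannot
follow itself, and a maximal run of steps other than $e$ witnesses $W_e$. As $W_e$ is independent
of whether $e\in F$,
\begin{equation}\label{eq:cover}
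\Pr[e\in F\setminus R^\circ]\le p\Pr[W_e].
\end{equation}
A shortest witness of $W_e$ is a path or a cycle, so
$\Pr[W_e]\le4\sum_{j\ge1}m^{j-1}p^j=4p/(1-c)$. By \eqref{eq:sparse},
$H(K)\le U\,h\bigl(4p^2/(1-c)\bigr)=O(\log m)$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: the code.} Write $F=F_1\cup F_2$ with independent $F_i\sim\D(m,p_i)$, where
$p_2=m^{-5/4}$ and $(1-p_1)(1-p_2)=1-p$. Thus $p_1=(1-o(1))p$. Let $k=\lceil m^{3/4}\rceil$. In
$F_1$, let $A$ be the set of vertices with at least $k$ descendants and $B$ the set with at least
$k$ ancestors, each vertex counting as its own descendant and ancestor. Put
\[
M=\{(a,b)\in A\times B:a\ne b\},\qquad K=(M\setminus R)\cup(F\setminus M).
\]
The symmetric difference $M\triangle K=(M\cap R)\cup(F\setminus M)$ lies between $F$ and $R$, so
its closure is $R$ by \eqref{eq:between}. Hence $A$, $B$ and $K$ determine $R$, and
$H(R)\le2m+H(K)$.

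\emph{Step 2: pairs of the rectangle are derived.} Condition on $F_1$ and suppose that $e\in M$.
At least $k(k-1)$ off-diagonal pairs lead from a descendant of $x$ to an ancestor of $y$. If $F_2$
contains any of them, then $e\in R$. Therefore
\[
\Pr[e\in M\setminus R]\le(1-p_2)^{k(k-1)}=\exp\bigl(-(1+o(1))m^{1/4}\bigr)=o(p).
\]

\emph{Step 3: many edges lie in the rectangle.} Fix $z\in(q,1)$; strict convexity gives
$\exp(-c(1-z))<z$. Condition on $e\in F_1$ and explore the descendants of $x$ in $F_1$, starting
with both $x$ and $y$ found and active. Each step retires one active vertex and activates those of
its out-neighbours that have not yet been found. While fewer than $k$ vertices have been found, a
step tests at least $m-k$ fresh pairs. The number $\xi$ of vertices it activates then satisfies
\[
\E[z^\xi\mid\text{past}]\le\bigl(1-p_1(1-z)\bigr)^{m-k}=\exp(-c(1-z))+o(1)\le z .
\]
So $z^{\#\text{active}}$ is a supermartingale, if we stop once $k$ vertices have been found or
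none is active. It starts at $z^2$, and it ends at $1$ when $x\notin A$. Hence
$\Pr[x\in A\mid e\in F_1]\ge1-z^2$, and reversing all edges gives the same bound for $y\in B$. Both
events are increasing in the remaining edges of $F_1$, so Harris's inequality yields
$\Pr[e\in M\mid e\in F_1]\ge(1-z^2)^2$.

Allowing for the event $e\in F_2$, of probability $o(p)$, Steps 2 and 3 give
$\Pr[e\in K]\le(\alpha+o(1))p$ with $\alpha=1-(1-z^2)^2$. By Step 1 and \eqref{eq:sparse},
\[
\frac{H(R)}{H(F)}\le\frac{2m+U\,h\bigl((\alpha+o(1))p\bigr)}{U\,h(p)}\longrightarrow\alpha .
\]
Let $z\downarrow q$, and note that $(1-q^2)^2=\zeta^2(1+q)^2\ge4\zeta^2q>0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Here $H(S)=|L_{n,d}|\,h(\theta)=\Theta(n)$. Cut $r_1,\dots,r_n$ into blocks of $d$ consecutive
atoms, the last possibly shorter. Block by block, write one bit for each of the at most $d^2$
rules with head in the block, recording whether it lies in $S$. Stop after the first block whose
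bits are all zero, or at the end. No rule jumps over a full block, so the string determines
$\mu(S)$. The possible strings are prefix-free, so their entropy is at most their expected length.
Each block stops the process with probability at least $(1-\theta)^{d^2}$, independently of the
earlier ones, so this length is at most $d^2(1-\theta)^{-d^2}$.
\end{proof}

\subsection{The code is optimal (Proposition~\ref{prop:sharp})}\label{app:sharp}

\begin{proof}
For every possible content $R_*$ we have
$\Pr[R=R_*]\le\Pr[R_*^\circ\subseteq F]=p^{|R_*^\circ|}$. Together with \eqref{eq:cover}, which
holds for every $c$, this gives
\[
H(R)\ \ge\ \E|R^\circ|\log\tfrac1p\ \ge\ \bigl(1-\Pr[W_e]\bigr)\,Up\log\tfrac1p
\ =\ \bigl(1-\Pr[W_e]-o(1)\bigr)H(F).
\]
It therefore suffices to show that $\limsup_m\Pr[W_e]\le(1-q^2)^2$. The matching upper bound on
$H(R)$ is Theorem~\ref{thm:main}(ii) for $c>1$, and it is trivial for $c\le1$, where $q=1$.

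Let $u_\ell$ be the probability that no simple path with $\ell$ edges starts at a given vertex
$v$, so that $u_0=0$. For $\ell\ge1$ this event says that no out-neighbour of $v$ starts a simple
path with $\ell-1$ edges in $F-v$. Given the out-neighbours, it is an intersection of decreasing
events, each of probability at least $u_{\ell-1}$. Applying Harris's inequality and averaging over
the out-degree, we get $u_\ell\ge(1-p(1-u_{\ell-1}))^{m-1}$. By induction,
$\liminf_mu_\ell\ge q_\ell$, where $q_0=0$ and $q_\ell=\exp(-c(1-q_{\ell-1}))$. These iterates
increase to $q$. By Harris's inequality again, a simple path with $\ell$ edges starts in $\{x,y\}$
with probability at most $1-u_\ell^2$. The same bound holds for paths ending in $\{x,y\}$.

Fix $\ell\ge1$ and consider a shortest witness of $W_e$. The probability that there is one with at
most $2\ell$ edges is at most $4\sum_{j=1}^{2\ell}m^{j-1}p^j=O(1/m)$. In a longer one, the first
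$\ell$ edges and the last $\ell$ edges form edge-disjoint simple paths, one starting and one ending
in $\{x,y\}$. The BK inequality gives
\[
\Pr[W_e]\le(1-u_\ell^2)^2+O(1/m).
\]
Let $m\to\infty$ and then $\ell\to\infty$.
\end{proof}

\end{document}
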